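# AN OUTER APPROXIMATION METHOD GOVERNED BY THE OPTIMAL NUMBER OF FACETS, WITH APPLICATIONS TO SPACE COVERING AND GLOBAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper deals with the following problem:

**(Q)** A convex body $C\subset R^n$, with the origin in its interior, is known only through its supporting hyperplanes. Points outside $(1+\delta)C$ are presented one after another, each satisfying all the cuts made so far. Cut each of them off from $C$, using as few cuts as possible.

Problem (Q) is the core of outer approximation. In particular it underlies Tuy's implicit space covering method [15] for finding a point of $C$ in a given set $D$. Tuy singles out the growing number of constraints as the chief weakness of such methods.

If $C$ is a polytope, the remedy is to cut only with facets. For a general body the natural yardstick is the least number $F(\varepsilon)$ of facets of a polytope lying between $C$ and $(1+\varepsilon)C$. The usual tangent cuts can exceed this number by a factor exponential in $n$, even for very small $\varepsilon$.

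We show that every convex body has cuts which behave like the facets of an optimal polytope, and that these cuts can be computed efficiently. Suppose $C$ contains the unit ball and lies in the concentric ball of radius $R$. Let $0<\delta\le1$ and put

$$A=c\,n^6\log^3(nR/\delta), \tag{1}$$

where $c$ is an absolute constant. We give a deterministic rule which computes each cut with at most $A$ oracle calls and polynomially many arithmetic operations. It makes **at most $F(\delta/A)$ cuts, however the points are presented** (Theorem 2).

If linear functions can also be maximized over $C$, the rule yields inner and outer polytopes within a factor $(1+\delta)^2$ of each other. The number of calls is at most $2A$ times a lower bound for any certified approximation of the same body to accuracy $\delta/A$ (Section 5). In fixed dimension, one algorithm therefore attains the best possible exponent of convergence on every convex body.

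Two restrictions apply throughout. The comparison is with accuracy $\delta/A$, and $F(\delta/A)$ can be much larger than $F(\delta)$. Also, the work of finding the points to be cut off is not counted.

## 2. BASIC ASSUMPTIONS

Let $n\ge2$ and let $B$ be the Euclidean unit ball. We assume:

(I) $C$ is compact and convex, and $B\subset C\subset RB$ for a known $R$.

(II) For any $z\ne0$ one can compute the point where the halfline from $0$ through $z$ meets $\partial C$, and a supporting hyperplane there. This is a *ray call*.

These are essentially the operations on $C$ used in [15]. Strict convexity is not required, and arithmetic is exact.

Let $\gamma(x)=\min\{s\ge0:x\in sC\}$ be the gauge of $C$. It has Lipschitz constant 1, and a ray call gives its value and a subgradient. Define

$$F(\varepsilon)=\min\{\text{number of facets of }P:\ C\subset P\subset(1+\varepsilon)C\},$$
$$V(\varepsilon)=\min\{\text{number of vertices of }Q:\ Q\subset C\subset(1+\varepsilon)Q\},$$

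where $P$ and $Q$ range over all polytopes. Neither number is known to the algorithm.

We work in a slightly wider setting. Let $f:R^n\to R$ be any convex function with Lipschitz constant 1. A *call* at $x$ returns a *tangent*, that is, an affine function $l_x\le f$ with $l_x(x)=f(x)$. It also decides whether $x\in C$, and separates $x$ from $C$ if not. Let $k_f(\varepsilon)$ be the least number of affine functions $m_j$ such that

$$f-\varepsilon\le\max_j m_j\le f\quad\text{on }C. \tag{2}$$

For $f=\gamma$ a ray call is such a call, and tangents are linear. Moreover,

$$k_\gamma(\varepsilon)\le F(\varepsilon). \tag{3}$$

Indeed, if $P=\{x:m_j(x)\le1\ \forall j\}$, with $m_j$ linear, lies between $C$ and $(1+\varepsilon)C$, then $\gamma/(1+\varepsilon)\le\max_j m_j\le\gamma$, and $\gamma\le1$ on $C$.

We use the ellipsoid method in the following form [9, Chapter 3].

(E) Let $K\subset RB$ be compact and convex, with a separation procedure, and let $0<v<\operatorname{vol}(RB)$. In $O(1+n\log(\operatorname{vol}(RB)/v))$ iterations one either finds a point of $K$ or proves that $\operatorname{vol}K<v$. Each iteration takes one separation and $O(n^2)$ arithmetic operations.

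*Example.* Let $\delta<1$ and let $C$ be the unit ball of the $\ell_p$ norm, where $p\ge 2$ is so large that $n^{1/p}\le1+\delta/A$. Then $F(\delta/A)\le2n$, as the cube shows. Start Algorithm A of [15] from $[-2,2]^n$, with the separator $\max\{\gamma-1,0\}$. While any vertex $2s$, $s\in\{\pm1\}^n$, of this cube survives, the algorithm selects such a vertex and makes the cut $\langle s,x\rangle\le n^{1-1/p}$. This cut removes $2s'$ only if $\langle s,s'\rangle>n/4$. By Hoeffding's inequality, that holds for a fraction at most $e^{-n/32}$ of the vertices. So at least $e^{n/32}$ cuts are made before the polytope lies in $(1+\delta)C$. The method below makes at most $2n$.

## 3. THE ALGORITHM

To cut near a point $a\in C$, we grow a simplex with one vertex at $a$ on which $f$ is almost affine. When the simplex can grow no further, we take a tangent near its centre.

Fix the parameters

$$t=\delta/6,\qquad N=n+1,\qquad J=1+\lceil n\log_2(8NR^2/t)\rceil,\qquad \tau=\frac t{4J},$$
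$$\kappa=32NJt,\qquad \eta=2^{-16}(NJ)^{-2},\qquad \varepsilon_0=2\kappa\eta^2=2^{-26}(NJ)^{-3}t .$$

They satisfy

$$\varepsilon_0\le\tau/8,\qquad 5n\varepsilon_0/\eta\le\tau/32. \tag{4}$$

Since $J=O(n\log(nR/\delta))$, we have $\varepsilon_0\ge\delta/A$ when the constant in (1) is large enough.

Let $\Delta$ be a simplex with vertices $p_0=a,p_1,\dots,p_n$ and barycentre $b$. Denote the barycentric coordinates of $y$ by $\lambda_0(y),\dots,\lambda_n(y)$, and put

$$d_i=p_i-a,\qquad r(y)=\Big(\sum_{i=0}^n(\lambda_i(y)-1/N)^2\Big)^{1/2},\qquad G(\Delta)=\sum_{i=0}^nf(p_i)-Nf(b).$$

For every affine function $l$,

$$\sum_{i=0}^n(f-l)(p_i)=G(\Delta)+N(f-l)(b). \tag{5}$$

**Procedure CUT$(a)$**

*Step 0.* Choose an orthonormal basis with $a=-|a|e_1$. Put $\theta=t/(4NR)$ and $p_i=a+\theta(e_i-a)$ for $i=1,\dots,n$.

*Step 1 (local phase).* Let $\varphi=f-l_b-\kappa r^2$ and start from $x=b$. As long as one of the $2n$ points $x\pm\eta d_i$ increases $\varphi$ by at least $\varepsilon_0$, move $x$ to such a point. Then put $l=l_x$.

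*Step 2 (exchange).* For $i=1,\dots,n$ and $\sigma=\pm1$ apply (E), with $v=(8J)^{-n}\operatorname{vol}\Delta$, to the convex set

$$K_{i\sigma}=\{y\in C:\ (f-l)(y)\le\tau,\ \ \sigma\lambda_i(y)\ge2\}.$$

As soon as a point $y$ of some $K_{i\sigma}$ is found, replace $p_i$ by $y$ and return to Step 1. If no point is found, output $l$.

**Algorithm B**

Take $f=\gamma$ and any set $S_1\supset C$.

*Step $k=1,2,\dots$* Receive any point $z^k\in S_k$ with $\gamma(z^k)>1+\delta$, and stop if none is offered. Put $a^k=z^k/\gamma(z^k)$ and $l_k=\mathrm{CUT}(a^k)$. Set

$$S_{k+1}=S_k\cap\{x:l_k(x)\le1\}.$$

*Remark 1.* Enlarging a simplex by vertex exchanges is a device of Lenstra [11] and of Awerbuch and Kleinberg [1]. Lee, Sidford and Vempala [10] exploit the fact that a convex function is nearly affine around a random point. Step 1 finds such a point deterministically, by the quadratic perturbation familiar from the variational principle of Borwein and Preiss [3]. The new point is Lemma 3 below: together, these devices make $l$ do the work of a piece of an optimal approximation which the procedure never sees.

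## 4. CONVERGENCE

Call an affine function $m$ *close at $x$* if $m\le f$ on $C$ and $m(x)\ge f(x)-\varepsilon_0$. The first lemma shows that Step 1 determines every such function accurately on all of $\Delta$.

**LEMMA 1.** *Suppose $\Delta\subset C$ and $G(\Delta)\le t$. Then Step 1 ends after $O(n^2J^2)$ moves, at a point $x\in\Delta$, and*

$$\sum_{i=0}^n(f-l)(p_i)\le G(\Delta)+\tau. \tag{6}$$

*Put $\mu(y)=\max_{1\le i\le n}|\lambda_i(y)-\lambda_i(x)|$. Every $m$ close at $x$ satisfies*

$$|m(y)-l(y)|\le\varepsilon_0+\tau\mu(y)/32\qquad\text{for all }y. \tag{7}$$

*Proof.* Let $e=f-l_b$. This function is convex and nonnegative, $e(b)=0$, and $\sum_ie(p_i)\le t$ by (5). If $r=r(y)\le1/N$, then

$$y=(1-Nr)\,b+\sum_{i=0}^n\big(\lambda_i(y)-1/N+r\big)p_i$$

is a convex combination in which the coefficient of each $p_i$ is at most $2r$. Hence

$$y\in\Delta\quad\text{and}\quad e(y)\le2t\,r(y)\qquad\text{whenever } r(y)\le1/N. \tag{8}$$

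Put $r_0=2t/\kappa=1/(16NJ)$. We claim that every point visited has $r\le r_0$. One move changes $r$ by at most $\sqrt2\,\eta$, and $r_0+\sqrt2\,\eta\le1/N$. So, by induction, (8) applies to each visited point and to its $2n$ neighbours. At a visited point,

$$0=\varphi(b)\le\varphi\le2tr-\kappa r^2,$$

which gives $r\le r_0$. It also gives $\varphi\le t^2/\kappa$. Thus the number of moves is at most $t^2/(\kappa\varepsilon_0)=2^{21}(NJ)^2$.

Let $x$ be the last point and put $x'=2x-b$. Then $r(x')\le2r_0\le1/N$. We have $(l-l_b)(x)=e(x)\ge0$, and by (8), $(l-l_b)(x')\le e(x')\le4tr_0$. Since $b=2x-x'$,

$$(f-l)(b)=(l_b-l)(b)\le4tr_0=\tau/N .$$

Now (6) follows from (5).

At termination, $\varphi(x+\eta d_i)+\varphi(x-\eta d_i)-2\varphi(x)<2\varepsilon_0$. The corresponding second difference of $\kappa r^2$ equals $4\kappa\eta^2=2\varepsilon_0$. So the second difference of $f$ is less than $4\varepsilon_0$. The function $f-l$ is nonnegative and vanishes at $x$, whence

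$$(f-l)(x\pm\eta d_i)\le4\varepsilon_0 .$$

Let $m$ be close at $x$. The points $x\pm\eta d_i$ lie in $C$, so $m-l\le4\varepsilon_0$ at both of them. Also $-\varepsilon_0\le(m-l)(x)\le0$. Therefore the slope of $m-l$ along $d_i$ is at most $5\varepsilon_0/\eta$ in absolute value. Since

$$y-x=\sum_{i=1}^n(\lambda_i(y)-\lambda_i(x))\,d_i,$$

inequality (7) follows from (4). ∎

The next lemma rests on the fact that an exchange doubles the volume, but only adds a small amount to $G$.

**LEMMA 2.** *The procedure makes at most $J-1$ exchanges. It uses $O(n^3J^3)$ calls and a number of arithmetic operations polynomial in $n$ and $J$. Its final simplex and its output satisfy*

$$f-l\le t-\tau\quad\text{on }\Delta. \tag{9}$$

*Proof.* All vertices lie in $C$. Initially,

$$|\det(d_1,\dots,d_n)|=\theta^n(1+|a|)\ge\theta^n,$$

and by Hadamard's inequality this determinant never exceeds $(2R)^n$. Replacing $p_i$ by $y$ multiplies it by $|\lambda_i(y)|\ge2$. So there are at most $n\log_2(2R/\theta)\le J-1$ exchanges.

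The initial simplex has diameter at most $2R\theta$, so $G\le2NR\theta=t/2$. Suppose $G(\Delta)\le t$, and let $\Delta'$ be the next simplex. Apply (5) to $\Delta'$ and the current $l$. Since $f-l\ge0$, (6) gives

$$G(\Delta')\le\sum_{i=0}^n(f-l)(p_i)+(f-l)(y)\le G(\Delta)+2\tau .$$

By induction, every simplex satisfies

$$G\le t/2+2(J-1)\tau=t-2\tau .$$

Thus Lemma 1 always applies, and (9) follows from (6) and convexity.

Step 1 uses $O(n^3J^2)$ calls. In Step 2 we have $\operatorname{vol}\Delta\ge\theta^n/n!$ and $n\le J$, so $\log(\operatorname{vol}(RB)/v)=O(nJ)$. One call suffices to separate a point from $K_{i\sigma}$. The $2n$ searches therefore use $O(n^3J)$ calls. Each step is executed at most $J$ times, and the bounds follow. ∎

**LEMMA 3.** *Let $x$ and $l$ be the final point and the output of* CUT$(a)$*. Every $m$ close at $x$ satisfies*

$$(f-m)(a)\le t, \tag{10}$$
$$f-l\le2(f-m)+\tau/4\quad\text{on the whole of }C. \tag{11}$$

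*Proof.* By (4) and (7),

$$|m(y)-l(y)|\le\tau/4\qquad\text{if }\mu(y)\le4. \tag{12}$$

Since $\mu(a)\le1$, (9) and (12) give (10).

We next show that

$$(f-m)(y)>\tau/4\qquad\text{if }y\in C\text{ and }\mu(y)=4. \tag{13}$$

Suppose this fails at $y$. Then $(f-l)(y)\le\tau/2$ by (12). Since $0\le\lambda_i(x)\le1$, there are $i\ge1$ and $\sigma=\pm1$ with $\sigma\lambda_i(y)\ge3$. Put $\omega=1/(8J)$ and consider the simplex $(1-\omega)y+\omega\Delta\subset C$. On this simplex,

$$\sigma\lambda_i\ge3-4\omega\ge2,\qquad f-l\le\tau/2+\omega t=\tau,$$

where the second estimate uses (9). So it is contained in $K_{i\sigma}$. Its volume is $v$, so Step 2 would have found a point. This contradiction proves (13).

Now let $y\in C$. If $\mu(y)\le4$, then (11) follows from (12). If $\mu=\mu(y)>4$, apply (13) to the point $x+(4/\mu)(y-x)\in C$. By convexity,

$$\tau/4<\varepsilon_0+(4/\mu)(f-m)(y).$$

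As $\varepsilon_0\le\tau/8$, this gives $\tau\mu/32<(f-m)(y)$. By (7),

$$(f-l)(y)\le(f-m)(y)+\varepsilon_0+\tau\mu/32\le2(f-m)(y)+\tau/4 .$$ ∎

We can now prove the main results.

**THEOREM 1.** *Let $C$ satisfy (I), and let $f$ be convex with Lipschitz constant 1. For $a\in C$,* CUT$(a)$ *returns, after at most $A$ calls, a tangent $l$ with $f(a)-l(a)\le\delta/6$. Let $a^1,\dots,a^s\in C$ be any points, let $l_k=\mathrm{CUT}(a^k)$, and suppose that*

$$f(a^k)-l_h(a^k)>\delta/2\qquad\text{whenever }h<k. \tag{14}$$

*Then $s\le k_f(\delta/A)$.*

*Proof.* The first assertion follows from Lemma 2. For the second, take a family of $k_f(\varepsilon_0)\le k_f(\delta/A)$ functions satisfying (2) with $\varepsilon=\varepsilon_0$. Let $x^k\in C$ be the final point of CUT$(a^k)$. Some member of the family is close at $x^k$, and we assign it to $k$.

Suppose the same member $m$ is assigned to $h$ and to $k$, where $h<k$. Apply (11) to run $h$ and (10) to run $k$:

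$$(f-l_h)(a^k)\le2(f-m)(a^k)+\tau/4\le3t=\delta/2 .$$

This contradicts (14). So the assignment is injective. ∎

**THEOREM 2.** *Under (I) and (II), Algorithm B makes at most $F(\delta/A)$ cuts, whatever points $z^k$ are offered. Each cut supports $C$ and removes $z^k$. It is computed with at most $A$ ray calls and a number of arithmetic operations polynomial in $n$ and $\log(R/\delta)$.*

*Proof.* We have $\gamma(a^k)=1$, so $l_k(a^k)\ge1-\delta/6$. Hence $l_k$ is a nonzero tangent of $\gamma$, and $\{l_k\le1\}$ supports $C$. Moreover,

$$l_k(z^k)>(1+\delta)(1-\delta/6)>1 .$$

For $h<k$ we have $l_h(z^k)\le1$, so

$$l_h(a^k)<1/(1+\delta)\le1-\delta/2 .$$

Thus (14) holds, and Theorem 1 and (3) bound the number of cuts. The cost is given by Lemma 2. ∎

*Remark 2.* Let $\pi$ be any distribution that can be sampled, and let $\alpha,\beta\in(0,1)$. At Step $k$ draw $\lceil(k+\log(1/\beta))/\alpha\rceil$ points, and offer one lying in $S_k\setminus(1+\delta)C$ if there is any. The probability of stopping at Step $k$ while $\pi(S_k\setminus(1+\delta)C)>\alpha$ is at most $\beta e^{-k}$. So, with probability at least $1-\beta$, the final polyhedron satisfies $\pi(S_k\setminus(1+\delta)C)\le\alpha$. With $S_1=R^n$, the entire computation is then polynomial in $n$, $F(\delta/A)$, $\log(R/\delta)$, $1/\alpha$ and $\log(1/\beta)$.

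## 5. APPLICATION TO POLYHEDRAL APPROXIMATION PROBLEMS

Suppose we want to approximate all of $C$, with a guarantee. We add one assumption.

(III) For any $u\ne0$ one can compute a maximizer of $\langle u,\cdot\rangle$ over $C$. This is a *support call*.

The support function $h_C$ is the gauge of the polar body $C^\circ$, so a support call is a ray call for $C^\circ$. The body $RC^\circ$ satisfies (I). A cut for $C^\circ$ has the form $\langle\cdot,w\rangle\le1$ with $w\in\partial C$. By polarity, the function $F$ of $C^\circ$ is the function $V$ of $C$.

**Algorithm C**

Run Algorithm B for $C$ and for $C^\circ$, both starting from $R^n$. Let $P$ be the current polyhedron of the first run. Let $W\subset\partial C$ consist of the cuts of the second run, and put $Q=\operatorname{conv}(W\cup\{0\})$. The current polyhedron of the second run is then $Q^\circ$.

If $P\subset(1+\delta)^2Q$, stop. Otherwise choose $z\in P$ and $u\in Q^\circ$ with $\langle u,z\rangle>(1+\delta)^2$. If $\gamma(z)>1+\delta$, offer $z$ to the first run; if not, offer $u$ to the second. Repeat.

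**THEOREM 3.** *Under (I)–(III), Algorithm C stops with polytopes satisfying*

$$Q\subset C\subset P\subset(1+\delta)^2Q .$$

*Here $P$ has at most $F(\delta/A)$ facets and $Q$ has at most $V(\delta/A)$ vertices. The total number of calls is at most $A\,(F(\delta/A)+V(\delta/A))$.*

*Proof.* The pair $z,u$ exists by the bipolar theorem. Since $\langle u,z\rangle\le\gamma(z)h_C(u)$, the inequality $\gamma(z)\le1+\delta$ forces $h_C(u)>1+\delta$. So every offered point is admissible, and Theorem 2 applies to each run. At termination $0$ is interior to $Q$, so $Q=\operatorname{conv}W$. The extra calls in each round are absorbed in the constant of (1). ∎

Both $F$ and $V$ must appear in such a bound, on each individual body.

**PROPOSITION.** *Let $0<\varepsilon<1$. Suppose a method uses ray and support calls and, for every body satisfying (I) and all admissible answers, returns a set $E$ with $C\subset E\subset(1+\varepsilon)C$. Then on every body with $2B\subset C\subset(R/2)B$ it makes at least $\max\{F(\varepsilon),V(\varepsilon)\}$ calls.*

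*Proof.* Each call reveals one boundary point and one halfspace supporting $C$ at that point. Let $Q$ be the convex hull of the revealed points and $P$ the intersection of the revealed halfspaces. The bodies $P\cap RB$ and $\operatorname{conv}(Q\cup B)$ satisfy (I) and admit the same answers as $C$. Hence the output $E$ is valid for them too.

The first body gives

$$P\cap RB\subset E\subset(1+\varepsilon)C\subset\operatorname{int}(RB).$$

As $P$ is convex and contains $0$, it follows that $P\subset(1+\varepsilon)C$. So there were at least $F(\varepsilon)$ calls.

The second body gives $h_C(u)\le(1+\varepsilon)\max\{h_Q(u),|u|\}$. Since $h_C(u)\ge2|u|$, this forces $C\subset(1+\varepsilon)Q$. So there were at least $V(\varepsilon)$ calls. ∎

For a fixed body define

$$d(C)=\limsup_{\varepsilon\to0}\frac{\log\max\{F(\varepsilon),V(\varepsilon)\}}{\log(1/\varepsilon)} .$$

The condition on the radii in the Proposition can always be arranged by rescaling and enlarging $R$. Since $\log A=o(\log(1/\delta))$, we obtain the following.

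**COROLLARY.** *For each fixed body $C$, Algorithm C uses at most $\delta^{-d(C)-o(1)}$ calls as $\delta\to0$, without knowing $d(C)$. No method of the kind described in the Proposition has a smaller exponent on $C$.*

The adaptive schemes of Kamenev (see [12, Chapter 8]) attain the exponent $(n-1)/2$, which is optimal for smooth, positively curved bodies. For other bodies $d(C)$ can be much smaller. Daskalakis, Diakonikolas and Yannakakis [6] compare the number of calls with the best approximation of the given instance, but only in the plane. Dobkin, Edelsbrunner and Yap [7] reconstruct an exact polytope with a number of probes linear in its numbers of vertices and facets. For exact polytopes, facet cuts can be computed as in Conforti and Wolsey [5]. Bhattacharyya, Kannan and Kumar [2] allow an inexact oracle, but recover the vertices under a separation hypothesis. Theorems 2 and 3 need neither exact polyhedrality nor separation. We know of no earlier oracle method with such guarantees for $n\ge3$.

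For explicitly given polytopes, Clarkson's algorithm [4] keeps the accuracy and loses a factor, polynomial in $n$ and logarithmic in $F$, in the number of facets. Theorem 2 makes the opposite trade. Let $C=\{x:\langle c_i,x\rangle\le1,\ i=1,\dots,M\}$ and $S_1=R^n$, and take the tangents among the $c_i$. A point of $S_k\setminus(1+\delta)C$ can be found, or excluded, by $M$ linear programs. Thus polynomially many linear programs and arithmetic operations select at most $F(\delta/A)$ of the given inequalities that describe $C$ within the factor $1+\delta$.

## 6. APPLICATION TO SPACE COVERING AND GLOBAL OPTIMIZATION PROBLEMS

We return to the problem of [15], that of finding a point of $C\cap D$.

**a) Arbitrary sets $D$.** Suppose the problem can be solved when $C$ is replaced by a polytope. Start Algorithm B from a cube containing $C$, and let $z^k$ be any point of $S_k\cap D$. The process ends in one of two ways:

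1) $S_k\cap D=\emptyset$, which proves that $C\cap D=\emptyset$;

2) $z^k\in D\cap(1+\delta)C$.

By Theorem 2 this takes at most $F(\delta/A)+1$ subproblems, each with at most $F(\delta/A)$ cuts. The bound does not depend on $D$. So $D$ may be a set of approximate fixed points, as in [15], or the set of points with some coordinates integral. If each $z^k$ minimizes an objective over $S_k\cap D$, then in case 2) its value is at most the infimum over $C\cap D$.

**b) Complementary convex sets $D$.** Let $D$ be the complement of an open convex set containing $0$, and assume (III). Let $W$ be the set produced by Algorithm C. If none of the segments $[0,w]$, $w\in W$, meets $D$, then $Q\cap D=\emptyset$, and hence

$$(1+\delta)^{-2}C\cap D=\emptyset .$$

So at most $V(\delta/A)$ line searches either find a point of $C\cap D$ or prove this emptiness. The same segments serve for every such $D$.

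Conversely, suppose that finitely many segments $[0,w]\subset C$ detect every closed halfspace which avoids $0$ and meets $(1+\varepsilon)^{-1}C$. By separation, their convex hull contains $(1+\varepsilon)^{-1}C$. So there are at least $V(\varepsilon)$ of them. Up to the change of accuracy, the covering given by Algorithm C is therefore the smallest possible among those independent of $D$.

**c) D.c. programming.** Consider

$$\min\{f(x)-g(x):x\in X\},$$

where $X\subset C$ is compact, $g$ is continuous, and $f$ is as in Theorem 1. Take any $a^1\in X$, and put $l_k=\mathrm{CUT}(a^k)$ at each stage. Let $a^{k+1}$ minimize $\max_{h\le k}l_h-g$ over $X$. Stop when

$$f(a^{k+1})-\max_{h\le k}l_h(a^{k+1})\le\delta/2 .$$

The minimum of the subproblem is a lower bound for the problem, so the last point is $\delta/2$-optimal. By Theorem 1, at most $k_f(\delta/A)$ subproblems are solved.

With ordinary tangents this is the method of Pirani and Ulus [14]. Pirani [13] bounds its number of subproblems by $O(\delta^{-d/2})$ when $f$ is twice continuously differentiable and the ranges of its Hessians span a space of dimension $d$. Our bound needs no smoothness and depends only on how well $f$ can be approximated by maxima of affine functions.

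The subproblems in a) and c) remain global problems. Likewise, the inclusion test in Algorithm C is polynomial for fixed $n$ but coNP-complete in general [8]. Our results limit the number and size of these subproblems, and do not make them easy. We have not tried to optimize $A$, and we do not know whether the loss in accuracy can be made independent of $\delta$.
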